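# Heterogeneous Random Access in Rayleigh Fading with Capture: The Severity of the Braess-like Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu and Su showed that channel state information (CSI) can hurt homogeneous selfish nodes in slotted ALOHA with capture. We ask how much it can hurt when the throughput demands are arbitrary. In their model, with i.i.d. Rayleigh fading and threshold strategies, we study the Braess ratio: the worst-case factor by which demands achievable without CSI must be reduced to remain achievable with perfect CSI. Under signal to interference plus noise ratio (SINR) capture with capture ratio $b>1$ and noise to signal ratio $\nu$, the Braess ratio is exactly $\max\{1,e^{-b\nu}(1+b)/b\}$. Multipacket reception can make the paradox far more severe. Without noise and for $b\le 1/16$, the ratio is exactly $e^{b-1}/b$, which is unbounded as $b\to0$. For $n$ nodes and any fixed noise level, its supremum over $b$ is $(1+o(1))\ln n/(e\ln\ln n)$. Under power capture we determine the ratio for every guard zone $\Delta$. It equals $1$ at $\Delta=0$ but tends to $e$ as $\Delta\downarrow0$.

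**Index Terms.** Braess paradox, capture, channel state information, Nash equilibrium, slotted ALOHA.

## I. Introduction

Game-theoretic models of slotted ALOHA go back to MacKenzie and Wicker [1]. Jin and Kesidis [2] considered nodes with individual throughput demands. Menache and Shimkin [3] added fading and local CSI, and described the equilibria on the collision channel. In their game each node spends the least power that meets its demand, and so it transmits only when its channel is good.

Hsu and Su [4] studied this game with capture. They proved that homogeneous nodes can be worse off with perfect CSI than with none, an analogue of Braess's paradox [5]. Their theorems cover power capture, and interference-limited SINR capture with $b>1$. For heterogeneous nodes they gave two numerical examples with $b=5$. For $b<1$, where several packets can be received at once, they gave one homogeneous example, which shows no paradox.

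Other work on channel-aware ALOHA mostly concerns the benefit of CSI. Qin and Berry [6] and Adireddy and Tong [7] analyzed symmetric networks, and Ngo and Krishnamurthy [8] established threshold equilibria under multipacket reception. For two nodes and two-state channels, Jeon and Ephremides [9] noted that the stability region with perfect CSI contains the region without it.

The severity of Braess's paradox has been studied in other settings. Roughgarden [10] determined it for selfish routing. Dinitz and Parter [11] studied it for wireless links whose technology is improved, and Acemoglu *et al.* [12] treated routing paradoxes caused by information. We know of no corresponding result for the game of [4].

In this paper we ask by what factor CSI can shrink the feasible throughput region of that game. We denote the factor by $\Gamma_n$ for $n$ nodes, and put $\Gamma=\sup_n\Gamma_n$. For i.i.d. Rayleigh fading and threshold strategies, we prove the following.

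| Model | Range | Result |
|---|---|---|
| SINR capture | $b>1$, any $\nu$ | $\Gamma=\max\{1,e^{-b\nu}(1+b)/b\}$ |
| SINR capture | $a=be^{b\nu}<1$ | $\Gamma_2>1$ and $\Gamma\ge e^{a-1}/a$ |
| SINR capture | $b\le1/16$, $\nu=0$ | $\Gamma=e^{b-1}/b$ |
| SINR capture | fixed $\nu$, $n\to\infty$ | $\sup_b\Gamma_n\sim \ln n/(e\ln\ln n)$ |
| Power capture | $\Delta>0$ | $\Gamma=e\sup_{G>0}G\int_0^1e^{-Gu}(1+\Delta)u^\Delta\,du$ |
| Power capture | $\Delta=0$ | $\Gamma=1$ |

For $1/16<b\le1$, and for $b\le1$ with noise, our bounds determine $\Gamma$ in general only to within a factor $e$.

The ratio is thus at most $e$ in the regimes covered by the theorems of [4], and it is unbounded under multipacket reception. The two regimes have opposite causes. For $b>1$, equal demands lead to equal thresholds, and the received powers become too similar for capture. For small $b$, unequal demands lead to unequal thresholds. A node with a small demand waits for a very strong channel and then drowns the other packets. In this way CSI creates a near–far effect among statistically identical nodes.

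Section II defines the game and the Braess ratio. Sections III and IV treat SINR capture and power capture, and Section V concludes. The Appendix proves the exact formula for small $b$.

## II. Problem Formulation

We use the model of [4]. There are $n$ backlogged nodes with the same transmission power $P_T$. In each slot their channel power gains $X_1,\dots,X_n$ are independent exponential variables of mean one. Put $Y_i=X_i$ if node $i$ transmits, and $Y_i=0$ otherwise. Inequalities between vectors are componentwise.

### A. Two Capture Models

1. *SINR capture.* Node $i$ succeeds if $Y_i>b\,(\nu+\sum_{j\ne i}Y_j)$. Here $0<b<\infty$, and $\nu=N_0/P_T\ge0$ is the noise to signal ratio. We write
$$\beta=\frac b{1+b},\qquad \eta=e^{-b\nu}.$$
2. *Power capture.* Node $i$ succeeds if $Y_i>(1+\Delta)\max_{j\ne i}Y_j$, where $0\le\Delta<\infty$.

### B. The Game and the Braess Ratio

Node $i$ chooses an average transmission probability $p_i\in[0,1]$. Without CSI it transmits with this probability independently of the channel. With perfect CSI it transmits when $X_i>T_i=\ln(1/p_i)$. Such a threshold strategy is a best response [4, Proposition 1], and, as in [4], we consider equilibria in these strategies.

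Let $r_i^{\rm no}(\mathbf p)$ and $r_i^{\rm csi}(\mathbf p)$ be the probabilities that node $i$ succeeds in a slot in the two cases. We omit the superscript in statements that hold for both. By the natural coupling, $r_i$ is continuous, nondecreasing in $p_i$, and nonincreasing in every other $p_j$. Also $r_i\le p_i$.

**Definition 1.** A vector $\mathbf p$ is a *Nash equilibrium point* for the demands $\boldsymbol\rho\ge0$ if each $p_i$ is the smallest probability that gives $r_i\ge\rho_i$ against $\mathbf p_{-i}$. Demands that have an equilibrium point are *achievable*. They form the *feasible throughput region*, denoted $\mathcal R_n^{\rm no}$ or $\mathcal R_n^{\rm csi}$.

**Definition 2.** The *Braess ratios* are
$$\Gamma_n=\inf\{\kappa>0:\ \mathcal R_n^{\rm no}\subseteq\kappa\,\mathcal R_n^{\rm csi}\},\qquad \Gamma=\sup_n\Gamma_n .$$

A single active node has the same maximum throughput with and without CSI, so $\Gamma_n\ge1$. The inequality $\Gamma_n>1$ is a strong form of the paradox: for some demands, an equilibrium exists without CSI and none exists with it.

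### C. Nash Equilibria

The first lemma uses standard monotonicity arguments, of the kind applied to the collision channel in [3].

**Lemma 1.**

(a) If $\mathbf r(\mathbf q)\ge\boldsymbol\rho$, then $\boldsymbol\rho$ has an equilibrium point $\mathbf p\le\mathbf q$ at which nodes with equal demands use equal probabilities.

(b) If $\boldsymbol\rho$ is not achievable, there is a continuous path $\mathbf p(t)$, $0\le t\le1$, with $\mathbf p(0)=\mathbf 0$, $\max_ip_i(1)=1$, and $\mathbf r(\mathbf p(t))\le\boldsymbol\rho$ for all $t$.

*Proof.* (a) The set $\{\mathbf q':\mathbf r(\mathbf q')\ge\boldsymbol\rho\}$ is nonempty and compact, and by monotonicity it is closed under componentwise minima. It therefore has a least element $\mathbf p$. A node that could meet its demand with a smaller probability would produce a smaller element of the set, so $\mathbf p$ is an equilibrium point. Since the least element is unique, it is invariant under every permutation that fixes $\boldsymbol\rho$.

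(b) Start from $\mathbf 0$ and visit the nodes cyclically. On a visit to node $i$, raise $p_i$ continuously until $r_i=\rho_i$ or $p_i=1$. This preserves $\mathbf r\le\boldsymbol\rho$. If no coordinate ever reached $1$, the iterates would increase to a limit with $\mathbf r=\boldsymbol\rho$, and $\boldsymbol\rho$ would be achievable by (a). ∎

In particular, each feasible region is the compact set $\{\boldsymbol\rho\ge0:\boldsymbol\rho\le\mathbf r(\mathbf p)\text{ for some }\mathbf p\}$.

The next lemma rests on the known fact that capture becomes rare among many light-tailed received powers (compare [13]).

**Lemma 2.** Under SINR capture with $b>1$, and under power capture with $\Delta>0$,
$$\limsup_{n\to\infty}\ \max_p\ n\,r_1^{\rm csi}(p,\dots,p)\le1/e .$$

*Proof.* Let $\kappa=b$ or $\kappa=1+\Delta$, respectively. At most one packet succeeds in a slot. Exactly one node transmits with probability at most $(1-1/n)^{n-1}$. If two or more transmit, they include the owners of the two largest gains $X_{(1)}>X_{(2)}$, and a success requires $X_{(1)}>\kappa X_{(2)}$. This event does not depend on $p$. Its probability tends to zero, because $X_{(1)}-X_{(2)}$ is exponential of mean one while $X_{(2)}\to\infty$ in probability. ∎

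## III. SINR Capture Model

Without CSI the throughput is [4, Lemma 1]
$$r_i^{\rm no}(\mathbf p)=\eta\,p_i\prod_{j\ne i}(1-\beta p_j)=\frac{\eta\,x_i}{\beta\prod_j(1+x_j)},\qquad x_j=\frac{\beta p_j}{1-\beta p_j}\in[0,b]. \tag{1}$$

### A. Braess ratio for single-packet reception

**Theorem 1.** For all $b>0$ and $\nu\ge0$ we have $\Gamma\le\max\{1,\eta/\beta\}$. Equality holds when $b>1$.

*Proof.* Given $\mathbf p$, put $\theta=\min\{\beta,\eta\}$ and let the informed nodes use $\theta\mathbf p$. All thresholds are then at least $b\nu$, so a packet sent alone succeeds. Hence
$$r_i^{\rm csi}(\theta\mathbf p)\ge\theta p_i\prod_{j\ne i}(1-\theta p_j)\ge\frac\theta\eta\,r_i^{\rm no}(\mathbf p),$$
which gives the upper bound.

Now let $b>1$. Uninformed nodes with $p_i=1/(\beta n)$ have a total throughput that tends to $\eta/(\beta e)$. By Lemmas 1(a) and 2, equal demands that are achievable with CSI have total at most $1/e+o(1)$. Thus $\Gamma\ge\eta/\beta$. ∎

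For $b>1$, CSI can therefore make an achievable demand vector unachievable if and only if $e^{b\nu}<1+1/b$. When $e^{b\nu}\ge1+1/b$, the proof gives more, for every $b$: each equilibrium point $\mathbf p$ without CSI is matched by an equilibrium point with CSI, for the same demands, that is at most $\eta\mathbf p$.

### B. Braess ratio for multipacket reception

**Lemma 3.** Let $\varphi(p)=p-p^{1+b}/(1+b)$. Then $\varphi$ is increasing on $[0,1]$, $\varphi(p)\ge p(1-p^b)$, and
$$r_i^{\rm csi}(\mathbf p)\le\eta\prod_{j\ne i}\bigl(1-\varphi(p_j)\bigr).$$

*Proof.* The properties of $\varphi$ are immediate. Moreover,
$$r_i^{\rm csi}\le\Pr\Bigl[X_i>b\nu+b\sum_{j\ne i}Y_j\Bigr]=\eta\prod_{j\ne i}\mathbb E\,e^{-bY_j},$$
and $\mathbb E\,e^{-bY_j}=1-p_j+\int_{T_j}^\infty e^{-(1+b)x}dx=1-\varphi(p_j)$. ∎

The next proof uses a hierarchy of power levels. Metzner [14] introduced power levels to raise the throughput of ALOHA. Here the nodes create the levels themselves, and the effect is to remove the gain from multipacket reception.

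**Theorem 2.** If $a=be^{b\nu}<1$, then $\Gamma_2>1$ and $\Gamma\ge e^{a-1}/a$.

*Proof.* For small $\varepsilon>0$, (1) with $p_1=1$ shows that $(\eta-b\varepsilon,\varepsilon)\in\mathcal R_2^{\rm no}$. With CSI, node 2 needs $p_2\ge\varepsilon$, and Lemma 3 gives $r_1^{\rm csi}\le\eta-\eta\varepsilon+o(\varepsilon)$. Since $b<\eta$, these demands are not achievable with CSI for small $\varepsilon$. Hence $\Gamma_2>1$.

For the second claim, put $G=1-a$ and $\sigma=Ge^{-G}/a$, and fix an integer $K$. Take a node $0$ and $K$ classes of other nodes, where class $k$ has $n_k=\lceil\exp(m^k)\rceil$ members and $m\to\infty$. Without CSI, let node $0$ always transmit and let each member of class $k$ use probability $G/(\beta Kn_k)$. Call the resulting throughput vector $\boldsymbol\rho$. By (1), $\rho_0\to\eta e^{-G}$, and the total throughput of each class tends to $\sigma/K$.

Let $\lambda>0$ be such that, for every $K$ and all large $m$, the demands $\lambda\boldsymbol\rho$ are achievable with CSI. We show that
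$$\lambda\,(e^{-G}+\sigma)\le1. \tag{2}$$
This proves the theorem, since we may take $\lambda=1/\Gamma$ and since $e^{-G}+\sigma=e^{a-1}/a$.

By Lemma 1(a), take an equilibrium at which the members of class $k$ use a common probability $G_k/n_k$, with threshold $T_k$. The load $G_k$ is at least the demand of the class, which tends to $d=\lambda\sigma/K>0$.

The loads are also bounded above. Suppose a member of class $k$ transmits together with $M$ other members. Their gains are $T_k$ plus independent exponentials. If $M\ge1/b$, success requires its own exponential to exceed $b$ times the sum of the other $M$, which has probability $(1+b)^{-M}$. If $M<1/b$, then $1\le e(1+b)^{-M}$. Averaging over $M$, the throughput of the class is at most
$$eG_k(1-\beta G_k/n_k)^{n_k-1}\le G_ke^{2-\beta G_k}.$$
So $G_k$ is bounded. Along a subsequence, $G_k\to g_k\in(0,\infty)$ for every $k$, and $T_k=m^k+O(1)$.

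If a node of class $l>k$ transmits, a packet of class $k$ needs a gain above $bT_l$. Its conditional probability of having such a gain is $e^{-(bT_l-T_k)}\to0$. Put $u_k=\exp(-\sum_{l>k}g_l)$ for $0\le k\le K$. The demands of the classes, and Lemma 3 applied to node $0$, give
$$d\le g_ku_k\quad(1\le k\le K),\qquad \lambda e^{-G}\le u_0 .$$
Since $u_k\ge u_0$,
$$u_{k-1}\le u_ke^{-d/u_k}\le u_k-d+\frac{d^2}{2u_k}\le u_k-d+\frac{d^2e^G}{2\lambda}.$$
Summing over $k$ and using $u_K=1$, we obtain
$$\lambda e^{-G}\le1-\lambda\sigma+\frac{\lambda\sigma^2e^G}{2K}.$$
Letting $K\to\infty$ gives (2). ∎

Without noise and for small $b$, this construction gives the exact worst case.

**Theorem 3.** Let $\nu=0$ and $0<b\le1/16$.

(i) $\Gamma=e^{b-1}/b$.

(ii) For every $n$, all demands with $\sum_i\rho_i\le1$ are achievable with perfect CSI. This statement is false if $1$ is replaced by any larger constant.

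*Proof.* See the Appendix. ∎

*Discussion:*

1. For $b=0.8$ and $P_T/N_0=10$, no paradox was found among homogeneous nodes in [4]. Here $a\approx0.867$, so there is one among two heterogeneous nodes. For instance, $(0.88,0.05)$ is achievable without CSI, and Lemma 3 shows that it is not achievable with CSI.
2. Large losses occur in networks of moderate size. Take $b=1/16$, $\nu=0$, one node with demand $0.5$, and $200$ nodes with demand $0.027$ each. Without CSI, the probabilities $1$ and $17/300$ meet these demands. With CSI, if the small demands are met, Lemma 3 limits the first node to less than $0.27$. It stays below $0.48$ even if the small demands are lowered to $0.013$.
3. Without noise, $\Gamma>1$ for every $b$. Theorems 1 and 2 cover $b\ne1$. For $b=1$, three homogeneous nodes can each obtain $8/27$ without CSI. With CSI each obtains $(1-p+p^2/2)^2-(1-p)^3$ by [4, (14)], which is below $0.273$ for all $p$.
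4. For $b\le1$ and any noise level, the bounds above differ by a factor of at most $e$. If $a<1$, their quotient is $(1+b)e^{1-a}\le e$. If $a\ge1$, then $1\le\Gamma\le2$.

### C. Braess ratio for a given number of nodes

The networks in the proof of Theorem 2 are very large. The next theorem shows how quickly the ratio can grow with $n$.

**Theorem 4.** For every fixed $\nu\ge0$, as $n\to\infty$,
$$\sup_{b>0}\Gamma_n=(1+o(1))\,\frac{\ln n}{e\ln\ln n}.$$
The upper bound is uniform in $\nu$.

*Proof.* Write $L=\ln n$ and $\ell=\ln L$.

*Lower bound.* Take $b=L^{-2}$, so that $\eta\to1$. Without CSI, let $p_1=1$ and $p_j=1/(\beta n)$ for $j>1$. By (1), the throughputs satisfy $\rho_1\ge\eta/e$ and $\rho_j\ge\eta/(ebn)$.

Fix $C>e$, put $\lambda=C\ell/L$, and suppose that $\lambda\boldsymbol\rho$ is achievable with CSI. Every node $j>1$ then uses probability at least $u=\lambda\eta/(ebn)$. Lemma 3 for node 1 gives
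$$(n-1)\,u\,(1-u^b)\le\ln(e/\lambda).$$
We have $\ln(1/u)\sim L$ and $bL\to0$, so $1-u^b\sim bL$. The left side is therefore asymptotic to $C\ell/e$, and the right side to $\ell$. This is impossible for large $n$. Hence $\Gamma_n\ge L/(C\ell)$.

*Upper bound.* Fix $0<\varepsilon<1/3$ and put $\lambda=(1-3\varepsilon)e\ell/L$. We show that $\Gamma_n\le1/\lambda$ for large $n$, whatever $b$ and $\nu$ are. If $\beta\ge\lambda$, this follows from Theorem 1. So assume $\beta<\lambda$, which implies $b=o(1)$ uniformly.

Write a given vector $\mathbf r^{\rm no}(\mathbf p)$ as $\eta\mathbf v$, so that $v_i\le1$. Let $s=\sum_jx_j$ in (1). Since $\ln(1+x_j)\ge x_j/(1+b)$,
$$\sum_iv_i\le\frac s\beta\,e^{-s/(1+b)}\le\frac{(1+b)^2}{eb}. \tag{3}$$
Nodes with $v_i=0$ stay silent. Call any other node *heavy* if $\lambda v_i\ge e^{-\sqrt L}$, and *light* otherwise. Define
$$q_i=\begin{cases}\lambda v_i/\varepsilon&\text{for heavy nodes,}\\(1+\varepsilon)\lambda v_i&\text{for light nodes,}\end{cases}\qquad \tau_i=\ln(1/q_i).$$
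For large $n$, every $q_i$ is below $1$. With CSI, let node $i$ use probability $\eta q_i$, that is, threshold $b\nu+\tau_i$. Then
$$\mathbb EY_i=\eta q_i(1+b\nu+\tau_i)\le q_i(1+\tau_i).$$
Heavy nodes have $\tau_i\le\sqrt L$. For light nodes we use $q_i(1+\tau_i)\le q_iL+1/n$, which is the inequality $x(1-\ln x)\le1$ at $x=nq_i$. With (3), this gives for large $n$
$$b\sum_i\mathbb EY_i\le\frac{(1+b)^2\lambda}{e}\Bigl[\frac{1+\sqrt L}{\varepsilon}+(1+\varepsilon)L\Bigr]+b\le(1-2\varepsilon)\ell .$$

A packet of node $i$ succeeds whenever $b\sum_{j\ne i}Y_j\le\tau_i$. By Markov's inequality, this has probability at least $1-(1-2\varepsilon)\ell/\tau_i$. For a heavy node, $\tau_i\ge\ln(\varepsilon/\lambda)\sim\ell$, so the probability is at least $\varepsilon$ for large $n$. For a light node, $\tau_i\ge\sqrt L-1$, so it is at least $1/(1+\varepsilon)$ for large $n$. In both cases $r_i^{\rm csi}\ge\lambda\eta v_i$, and Lemma 1(a) applies.

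Letting $C\downarrow e$ and $\varepsilon\downarrow0$ completes the proof. ∎

## IV. Power Capture Model

### A. Throughput analysis for power capture

Let $\mu$ be the probability measure $(1+\Delta)u^\Delta du$ on $[0,1]$. Conditioning on $u=e^{-X_i/(1+\Delta)}$ gives the integral form of [4, (15)]:
$$r_i^{\rm no}(\mathbf p)=p_i\int_0^1\prod_{j\ne i}(1-up_j)\,\mu(du). \tag{4}$$
Define
$$C_\Delta=\sup_{G>0}\ G\int_0^1e^{-Gu}\,\mu(du).$$
The following inequality bounds heterogeneous networks in terms of this constant.

**Lemma 4.** Let $0<\xi_i<1$ and $\sum_i\xi_i=1$. For $0\le v\le1/\max_j\xi_j$,
$$H(v):=\sum_i\xi_i\prod_{j\ne i}\frac{1-v\xi_j}{1-\xi_j}\le e^{1-v}.$$

*Proof.* Put $P(v)=\prod_j(1-v\xi_j)$. The quotient $H/P$ is a positive multiple of $\sum_i(1-\xi_i)/(\xi_i^{-1}-v)$, so $H$ has a root between any two consecutive distinct roots of $P$. A root of $P$ of multiplicity $m$ is a root of $H$ of multiplicity at least $m-1$. This accounts for all $n-1$ roots of $H$. They are real and at least $1/\max_j\xi_j$.

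Hence $\ln H$ is concave on $(-\infty,1/\max_j\xi_j)$, an interval that contains $1$. Finally, $H(1)=1$ and
$$H'(1)=-\sum_j\frac{\xi_j}{1-\xi_j}\sum_{i\ne j}\xi_i=-1 .$$
The tangent line at $1$ gives $\ln H(v)\le1-v$, and the endpoint follows by continuity. ∎

### B. Braess ratio for power capture

**Theorem 5.** Under power capture, $\Gamma=eC_\Delta$ for every $\Delta>0$. This value lies in $(1,e]$ and tends to $e$ as $\Delta\downarrow0$. For $\Delta=0$ we have $\Gamma=1$.

*Proof.* Let $\Delta>0$. By (4), uninformed nodes with $p_i=G/n$ have a total throughput that tends to $G\int e^{-Gu}\mu(du)$. Lemmas 1(a) and 2 then give $\Gamma\ge eC_\Delta$. The total throughput is at most $1$, so $C_\Delta\le1$. Taking $G=1$ gives $C_\Delta>1/e$. For fixed $G$ the same expression tends to $1-e^{-G}$ as $\Delta\downarrow0$, so $C_\Delta\to1$.

For the upper bound, fix $\mathbf p$ and put $\boldsymbol\pi=\mathbf r^{\rm no}(\mathbf p)/(eC_\Delta)$. Delete the silent nodes. We may assume that at least two nodes remain, since otherwise $\boldsymbol\pi$ is clearly achievable. Put $G=\sum_ip_i$, $\xi_i=p_i/G$ and $t=1/\prod_j(1-\xi_j)$. By (4) and Lemma 4,
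$$t\sum_i(1-\xi_i)\,r_i^{\rm no}(\mathbf p)=G\int_0^1H(Gu)\,\mu(du)\le eC_\Delta .$$
Thus $t\sum_i(1-\xi_i)\pi_i\le1$, and
$$\frac1t\prod_i(1+t\pi_i)=\prod_i\bigl[1-\xi_i+t(1-\xi_i)\pi_i\bigr]\le\exp\Bigl(-1+t\sum_i(1-\xi_i)\pi_i\Bigr)\le1 .$$
We now use the parametrization of the collision region from [15], and set $q_i=t\pi_i/(1+t\pi_i)$. A packet sent alone always succeeds, so
$$r_i^{\rm csi}(\mathbf q)\ge q_i\prod_{j\ne i}(1-q_j)=\frac{t\pi_i}{\prod_j(1+t\pi_j)}\ge\pi_i .$$
Hence $\Gamma\le eC_\Delta$.

Finally, let $\Delta=0$. With or without CSI, the total throughput is $1-\prod_i(1-p_i)$. So every $\boldsymbol\rho\in\mathcal R_n^{\rm no}$ has $\sum_i\rho_i\le1$. Suppose such a vector were not achievable with CSI. The endpoint of the path in Lemma 1(b) would satisfy $\mathbf r^{\rm csi}\le\boldsymbol\rho$ and $\sum_ir_i^{\rm csi}=1$. This forces $\mathbf r^{\rm csi}=\boldsymbol\rho$, a contradiction. ∎

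For example, a guard zone of 3 dB ($\Delta=1$) gives $\Gamma\approx1.62$.

## V. Conclusion

We measured how far perfect CSI can shrink the feasible throughput region of the random access game of [4]. Under power capture with $\Delta>0$, and under SINR capture with $b>1$, the worst loss is attained in the limit of many homogeneous nodes, and it is at most a factor $e$ or $2$, respectively. Under multipacket reception, unequal demands cause a loss that is unbounded as $b\to0$. Without noise it equals $e^{b-1}/b$ for $b\le1/16$, and its largest value for $n$ nodes is asymptotic to $\ln n/(e\ln\ln n)$. A general exact formula for $1/16<b\le1$, or for $b\le1$ with noise, remains open.

## Appendix: Proof of Theorem 3

Throughout, $\nu=0$ and $b\le1/16$. We first bound the region without CSI by a quadratic inequality. We then find, on the path of Lemma 1(b), a point at which the throughputs with CSI satisfy the reverse inequality.

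### A. The region without CSI

**Lemma 5.** Let $\boldsymbol\pi=be^{1-b}\,\mathbf r^{\rm no}(\mathbf p)$. Then every $\pi_i\le0.16$, and for every index $k$,
$$\sum_i\pi_i\le1+\frac59\sum_{i\ne k}\pi_i^2 .$$

*Proof.* The first claim follows from $be^{1-b}\le e^{15/16}/16<0.16$.

For the second, let $S=\sum_i\pi_i$. We may assume $S>1$. With $x_i$ as in (1), put
$$s=\sum_ix_i,\qquad z=\sum_{i\ne k}x_i^2\le bs,\qquad q=\frac z{s^2}=\frac1{S^2}\sum_{i\ne k}\pi_i^2 .$$
For $x\ge0$, the function $g(x)=x-\ln(1+x)$ is increasing and at most $x^2/2$. Since $x_k\le b$, (1) gives
$$\ln S=-(s-1-\ln s)+\sum_ig(x_i)-g(b)\le-(s-1-\ln s)+\frac z2 .$$
If $s\le1$, then $\ln S\le z/2\le q/2$.

If $s>1$, put $t=1-1/s$. The inequality $\ln s\le(s-1/s)/2$ gives $s-1-\ln s\ge st^2/2$. As $S>1$, we get $st^2<z\le bs$, so $t<1/4$ and $s<4/3$. Also $z-q\le2tz$. Therefore
$$\ln S\le\frac q2+tz-\frac{st^2}2\le\frac q2+\frac{z^2}{2s}\le\frac q2\,(1+bs^2)\le\frac59\,q .$$
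In both cases $S-1\le S^2\ln S\le\frac59S^2q$, as claimed. ∎

### B. Reception estimates with CSI

Fix $\mathbf p$ and assume perfect CSI. Ties between positive received powers have probability zero, and we ignore them. We use the following notation.

- $Z$ is the number of successes in a slot, and $D=\mathbb E(Z-1)^+$.
- $A$ is the event that at least two nodes transmit and the largest received power is at most twice the second largest. Its probability is $\alpha$.
- $F_j(y)=\Pr[Y_j\le y]=\max\{1-p_j,1-e^{-y}\}$ and $F(y)=\prod_jF_j(y)$. Thus $F(0)$ is the probability of an idle slot.
- $w_i$ is the probability that node $i$ transmits and has the largest received power.

Call $\mathbf p$ *regular* if $F(2y)\le8F(y)$ for all $y>0$.

**Lemma 6.**

(a) If $\mathbf p$ is not regular, then $\alpha\ge4F(0)$.

(b) If $\mathbf p$ is regular, then $D\ge0.999\,\alpha$ and $\Pr[Z=0]\le F(0)+0.002\,\alpha$.

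(c) If $p_k=\max_ip_i$, then $\sum_{i\ne k}w_i^2\le\alpha$.

*Proof.* (a) Choose $y>0$ with $J=F(2y)/F(y)>8$. Put $c_j=F_j(2y)/F_j(y)-1$. Then $0\le c_j\le1$, so $c_j\le\log_2(1+c_j)$. The event $A$ occurs if no power exceeds $2y$ and at least two lie in $(y,2y]$. Hence
$$\alpha\ge F(y)\Bigl(J-1-\sum_jc_j\Bigr)\ge F(0)\,(J-1-\log_2J)\ge4F(0).$$

(b) For $y>0$, let $M_l=\mathbb E[e^{Y_l/y}\mid Y_l\le y]\ge1$. Split $(0,y]$ into dyadic intervals and use $F_l(y)\ge F_l(2^{-m}y)$ to get
$$M_l-1\le\sum_{m\ge0}\bigl(e^{2^{-m}}-1\bigr)\Bigl(1-\frac{F_l(2^{-m-1}y)}{F_l(2^{-m}y)}\Bigr)\le\sum_{m\ge0}\bigl(e^{2^{-m}}-1\bigr)\ln\frac{F_l(2^{-m}y)}{F_l(2^{-m-1}y)} .$$
By convexity,
$$\sum_{m\ge0}\bigl(e^{2^{-m}}-1\bigr)\le(e-1)+(e^{1/2}-1)+2(e^{1/4}-1)<3.$$
Summing over $l$, and using regularity and $\ln M_l\le M_l-1$, we obtain $\prod_lM_l\le8^3$.

For distinct nodes $i,j$, define
$$R_{ij}(y)=\sum_{l\ne i,j}Y_l\mathbf 1\{Y_l\le y\},\qquad F_{ij}(y)=\prod_{l\ne i,j}F_l(y).$$
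For every integer $t\ge0$,
$$\mathbb E\bigl[e^{Y_l\mathbf 1\{Y_l\le y\}/y}\,;\,Y_l\le2^ty\bigr]=(M_l-1)F_l(y)+F_l(2^ty)\le M_lF_l(2^ty).$$
Regularity also gives $F_{ij}(2^ty)\le8^tF_{ij}(y)$, because $F_i$ and $F_j$ are nondecreasing. By independence and Markov's inequality, for every $v>0$,
$$\Pr\Bigl[R_{ij}(y)\ge vy,\ \max_{l\ne i,j}Y_l\le2^ty\Bigr]\le8^{3+t}e^{-v}F_{ij}(y). \tag{5}$$
Let $\omega_{ij}(dy)=\Pr[Y_j\in dy,\ y<Y_i\le2y]$ for $y>0$. Decomposing $A$ according to its two strongest nodes gives
$$\alpha=\sum_{i\ne j}\int_{(0,\infty)}F_{ij}(y)\,\omega_{ij}(dy), \tag{6}$$
where the sum is over ordered pairs.

Suppose $A$ occurs, with strongest node $i$, second strongest node $j$, and $Y_j=y$. If $R_{ij}(y)<14y$, both nodes see interference below $16y\le y/b$, so both succeed. By (5) with $t=0$, and (6),
$$D\ge\Pr[Z\ge2]\ge(1-8^3e^{-14})\,\alpha\ge0.999\,\alpha .$$

Next, suppose that some node transmits but $Z=0$. List the positive powers as $y_1>y_2>\cdots$. The strongest packet fails, so $\sum_{l\ge2}y_l\ge16y_1$. Let $m$ be the first index with $y_{m+1}\ge y_m/2$. It exists, since otherwise $\sum_{l\ge2}y_l\le y_1$. We have $y_l\le2^{1-l}y_1$ for $l\le m$, and $y_{m+1}\le2^{1-m}y_1$. Hence
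$$y_2+\dots+y_{m+1}\le y_1 .$$
Let $i$ and $j$ be the nodes with powers $y_m$ and $y=y_{m+1}$. Then $y<Y_i\le2y$ and $R_{ij}(y)\ge15y_1$. Choose $t\ge1$ with $2^{t-1}y<y_1\le2^ty$. The event in (5) then occurs with $v=15\cdot2^{t-1}$. A union bound over $i$, $j$ and $t$, together with (6), gives
$$\Pr[Z=0]-F(0)\le\alpha\sum_{t\ge1}8^{3+t}e^{-15\cdot2^{t-1}}\le0.002\,\alpha .$$

(c) Fix $i\ne k$. Let $A_i$ be the event that $y=\min(X_i,X_k)$ exceeds $T_i$, that $\max(X_i,X_k)\le2y$, and that all other received powers are at most $y$. Since $T_k\le T_i$, on this event $i$ and $k$ are the two strongest transmitters. The events $A_i$ are therefore disjoint subsets of $A$.

The minimum has density $2e^{-2y}$. Given the minimum $y>T_i$, the maximum is at most $2y$ with probability $1-e^{-y}=F_k(y)$. Put $W(u)=\prod_{l\ne i}F_l(-\ln u)\in[0,1]$. Then $w_i=\int_0^{p_i}W(u)\,du$, and
$$\Pr[A_i]=\int_0^{p_i}2uW(u)\,du\ge\int_0^{p_i}2\Bigl(\int_0^uW(u')\,du'\Bigr)W(u)\,du=w_i^2 .$$
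Summing over $i\ne k$ proves (c). ∎

### C. Completion of the proof

Let $\boldsymbol\pi$ be a demand vector that is not achievable with CSI, and take the path of Lemma 1(b). The regular vectors form a closed set that contains $\mathbf p(0)=\mathbf 0$. The vectors with $\alpha\ge4F(0)$ form a closed set that contains $\mathbf p(1)$, where $F(0)=0$. By Lemma 6(a), the two sets cover $[0,1]^n$. Since the path is connected, some point $\mathbf p$ on it belongs to both.

Write $\mathbf r=\mathbf r^{\rm csi}(\mathbf p)$. Then $\mathbf r\le\boldsymbol\pi$, and $\mathbf r\ne\boldsymbol\pi$ because $\boldsymbol\pi$ is not achievable. By Lemma 6(b),
$$\sum_ir_i=\mathbb EZ=1+D-\Pr[Z=0]\ge1+D-0.252\,\alpha\ge1+0.747\,D. \tag{7}$$

*Part (ii).* By (7), every unachievable vector $\boldsymbol\pi$ has $\sum_i\pi_i>1$. This is the first assertion. For the second, the total demand of $\lambda\boldsymbol\rho$ in the proof of Theorem 2 tends to $\lambda(e^{-G}+\sigma)$ when $\nu=0$. Suppose all demands of total at most $S>1$ were achievable. We could then choose $\lambda$ with $1<\lambda(e^{-G}+\sigma)<S$, contrary to (2).

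*Part (i).* Theorem 2 gives $\Gamma\ge e^{b-1}/b$. For the reverse inequality, suppose that the unachievable vector $\boldsymbol\pi$ has the form in Lemma 5. Then every $r_i\le0.16$.

Let $d_i$ be the probability that node $i$ succeeds without being the strongest. The strongest node succeeds whenever any node does, so $\sum_id_i=D$. Since $0\le r_i-d_i\le w_i$,
$$r_i^2\le(r_i-d_i)^2+2r_id_i\le w_i^2+0.32\,d_i .$$
Choose $k$ with $p_k=\max_ip_i$. Lemma 6(b) and (c) give
$$\sum_{i\ne k}r_i^2\le\alpha+0.32\,D\le1.33\,D. \tag{8}$$
Define $h(\mathbf v)=\sum_iv_i-\frac59\sum_{i\ne k}v_i^2$. As $\frac59\cdot1.33<0.747$, (7) and (8) give $h(\mathbf r)\ge1$. The function $h$ is strictly increasing in each coordinate on $[0,0.16]^n$, so $h(\boldsymbol\pi)>1$. This contradicts Lemma 5.

Hence $be^{1-b}\,\mathcal R_n^{\rm no}\subseteq\mathcal R_n^{\rm csi}$ for every $n$, and $\Gamma=e^{b-1}/b$. ∎
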